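# SHIFTED POWERS AND COUNTERS SIMPLIFY THE RECURRENCE HIERARCHY FOR UNIFORM GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, elementary proof of the arithmetic-growth recurrence hierarchy of Anonymous (2026). For fixed $k\ge2$, graph-level $k$-round color refinement takes a shared ReLU cell between $\Omega(n^2/\log n)$ and $O(n^2)$ recurrences, and takes $\Theta(\log n)$ once exact multiplication is allowed. We replace all three constructions behind this result. For the lower bound, we pad an arbitrary graph until its vertices are named by their degrees. For the ReLU upper bound, we run selection sort on counters and output the history of the program counter. For the multiplicative upper bound, we add a large common shift, square repeatedly, and sum. The resulting multiplicative cell has six coordinates and a three-line transition, and it keeps unit separation and $n^{O(k+1)}$-bit states. The ReLU bound also improves, to $O(kn^2)$ with one cell for all $k$.

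## 1 INTRODUCTION

Color refinement limits what message-passing graph neural networks can distinguish (Xu et al., 2019; Morris et al., 2019). A single recurrent network with rational weights reaches this limit at every graph size, in polynomially many recurrences (Rosenbluth & Grohe, 2026). Anonymous (2026), which we call the *source paper*, shows that the number of recurrences depends sharply on the available gates. Its main theorem states that, for each fixed $k\ge2$,

$$\mathrm{RecComp}_\times(\mathrm{CR}_k)=\Theta(\log n),\qquad \Omega(n^2/\log n)\le \mathrm{RecComp}(\mathrm{CR}_k)\le O_k(n^2),$$

where $\times$ indicates that multiplication gates are allowed. The logarithmic bound is attained by one cell that serves every $k$ and needs no global sum.

The original proof combines a short packing argument with three substantial constructions. We keep the packing argument and replace the constructions, as summarized in Table 1.

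Table 1: The three constructions in the proof of the hierarchy.

| Step | Source paper | This paper |
|---|---|---|
| $2^{\Omega(n^2)}$ second-round classes | Antiregular graphs, Canfield–McKay enumeration, a fiber bound, padding for odd $n$ | One explicit injection |
| ReLU upper bound | Rational stacks, unary keys, dictionaries, depth-first trie traversal | Selection sort on integer counters |
| Multiplicative upper bound | 22 coordinates, six phases, 49 product gates | Six coordinates, three cases, nine product gates |

Specifically:

- Theorem 1 encodes every labeled graph on about $n/3$ vertices in the second-round color of a connected $n$-vertex graph.
- Theorem 3 computes $\mathrm{CR}_k$ with one ReLU cell in $O(kn^2)$ recurrences. Nodes never store a color as a string, because the sequence of executed instructions is already a complete invariant.
- Theorem 4 computes $\mathrm{CR}_k$ with multiplication in $(k+1)\lceil\log_2(2n)\rceil+k$ recurrences. Its multiset code is $\sum_r(K+r)^h$.

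Corollary 1 is the hierarchy. Corollary 2 recovers the source paper's bounds for one round and for stable refinement. No proof below depends on a cited result.

## 2 SETTING AND CLOSEST PRIOR WORK

**Color refinement.** Graphs are finite and simple, have no features, and have $n\ge1$ vertices. Logarithms are binary and norms are $\ell_\infty$. Put

$$c_0(v)=\bot,\qquad c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(w):w\in N(v)\}\!\}\big),\qquad \mathrm{CR}_t(G)=\{\!\{c_t(v):v\in V(G)\}\!\}.$$

Let $C_t(n)$ count the values of $\mathrm{CR}_t$ on $n$-vertex graphs. Each color contains its predecessor, so $\mathrm{CR}_{t+1}$ determines $\mathrm{CR}_t$. For vertices $u,v$ of any two graphs,

$$c_{t+1}(u)=c_{t+1}(v)\iff \{\!\{c_t(w):w\in N(u)\}\!\}=\{\!\{c_t(w):w\in N(v)\}\!\}.\tag{1}$$

To prove (1), we need only check that the right side forces $c_t(u)=c_t(v)$. This is trivial for $t=0$. For $t>0$, the neighbor multisets also agree for $c_{t-1}$, and induction applies.

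**Uniform recurrent Sum-GNNs.** We use the source paper's model. Node states have fixed dimension. They start at a common value that is affine in $n$, and also in $k$ when $k$ is an input. One *recurrence* applies a fixed cell $F$ at every node:

$$\sigma_v\leftarrow F\Big(\sigma_v,\ \sum_{w\in N(v)}\sigma_w,\ \sum_{w\in V}\sigma_w\Big).$$

The last argument is the *global sum*. A node halts at a prescribed time or when a designated flag becomes one, and its state is then frozen. All nodes halt within $T(n)$ recurrences. The output is a fixed readout, of fixed dimension $p$, applied to the sum or average of the final states. The running time is not part of the output.

A model *refines* $\mathrm{CR}_k$ if graphs of equal order with different $\mathrm{CR}_k$ get different outputs. It has *margin* $\delta(n)\in(0,1]$ if those outputs are at least $\delta(n)$ apart. It *computes* $\mathrm{CR}_k$ if graphs of equal order get equal outputs exactly when their $\mathrm{CR}_k$ agree.

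**Gate bases and growth.** A *CPWA* (continuous piecewise-affine) model has a cell and readout built from affine maps and ReLU gates, that is, ReLU MLPs. A *multiplicative* model may also use exact products of two scalars. A model has *growth degree* $q\ge1$ if its initial states have norm $n^{O(1)}$ and both its cell and its readout satisfy $\|F(z)\|\le A(1+\|z\|)^q$ for a constant $A\ge1$. CPWA models have growth degree one, even with real weights. Multiplicative models have some constant growth degree.

$\mathrm{RecComp}$ denotes the recurrence complexity of refinement by rational CPWA models, with no margin required. $\mathrm{RecComp}_\times$ denotes the same for rational multiplicative models with margin $n^{-O(1)}$. A lower bound must hold for every model, and an upper bound must be attained by one model at all $n$.

We write $[P]\in\{0,1\}$ for the truth value of $P$. For integers $\tau$,

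$$[\tau>0]=\mathrm{ReLU}(\tau)-\mathrm{ReLU}(\tau-1).\tag{2}$$

Integer comparisons and their Boolean combinations are therefore available in both gate bases.

**Relation to prior work.** The closest work is the source paper, whose proof of the hierarchy is the only one we know. The growth and packing argument in Theorem 2 is theirs; we merge its rational, real, and polynomial-growth versions. We also take four ideas from that paper: identifying vertices by their degrees, charging unary neighbor counts to the degree, recording a string as an integer with nonzero digits, and packing power sums into base-$K$ digits by logarithmically many doublings. What we add is the direct injection, the counter program whose trace is its output, and the use of a single shifted power as the code.

Rosenbluth (2026) bounds bit growth at fixed depth and exhibits $2^{\Omega(n)}$ second-round classes. Power sums are a standard multiset encoding (Zaheer et al., 2017; Maron et al., 2019), and reading a polynomial's coefficients from one large value is Kronecker substitution. Our compilation of counter programs (Minsky, 1967) uses familiar devices: finite control in a recurrent network (Siegelmann & Sontag, 1995) and one coordinate per subformula (Barceló et al., 2020). Bollen et al. (2025) also implement a counting algorithm in a recurrent GNN. Equation (1) is well known and is sometimes taken as the definition (Arvind et al., 2024). Paths are the standard example of slow refinement (see Krebs & Verbitsky, 2015).

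Analytic activations give other compact uniform simulations, using generic real weights (Bravo et al., 2024) or assuming Schanuel's conjecture (Kojelis & Lutz, 2026). Those activations lie outside both gate bases considered here.

## 3 A RECURRENCE LOWER BOUND FROM DEGREE PADDING

**Theorem 1 (Second-round class count).** *Let $n\ge5$ and $m=\lfloor(n-2)/3\rfloor$. Connected $n$-vertex graphs take at least $2^{\binom m2}$ values of $\mathrm{CR}_2$. Hence $C_k(n)=2^{\Theta(n^2)}$ for every $k\ge2$.*

*Proof.* Take any graph $H$ on $\{1,\dots,m\}$ and a disjoint clique on $n-m\ge2m+2$ vertices. Join each vertex $i$ of $H$ to $m+i-\deg_H(i)$ clique vertices. This number lies between $1$ and $2m$, so the construction is possible and the result is connected.

Vertex $i$ now has degree $m+i\le2m$, while every clique vertex has degree above $2m$. Thus $ij$ is an edge of $H$ exactly when a vertex of degree $m+i$ has a neighbor of degree $m+j$. Since $c_2(v)$ records the degrees of $v$ and its neighbors, $\mathrm{CR}_2$ determines $H$. The last claim follows from $C_2(n)\le C_k(n)\le2^{\binom n2}$. □

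**Theorem 2 (Growth and packing).** *Fix $k\ge2$. A model of growth degree $q$ that refines $\mathrm{CR}_k$ with margin $n^{-O(1)}$ needs $T(n)=\Omega(n^2/\log n)$ if $q=1$, and $T(n)=\Omega(\log n)$ if $q>1$. For rational CPWA models, the first bound holds without a margin assumption. Global sums and node-dependent halting are allowed.*

*Proof.* Suppose the outputs lie in $[-M,M]^p$ and have margin $\delta$. A half-open cube of side $\delta$ contains outputs of at most one class. By Theorem 1,

$$p\log(1+2M/\delta)\ \ge\ \log C_k(n)=\Omega(n^2).\tag{3}$$

Let $M_t$ be the largest state norm up to time $t$, and put $L_t=\log(1+M_t)$. Each aggregate has at most $n$ summands, so

$$L_0=O(\log n),\qquad L_{t+1}\le qL_t+q\log n+\log(2A).$$

The readout is one more step of the same kind. Writing $T=T(n)$ and substituting into (3) gives

$$(1+q+\dots+q^{T+1})\log n+\log(1/\delta)=\Omega(n^2).\tag{4}$$

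Both bounds follow when $\log(1/\delta)=O(\log n)$.

A rational CPWA model supplies its own margin. An affine layer multiplies a common denominator by a fixed integer, sums and ReLU preserve it, and the final average multiplies it by $n$. So, for a fixed integer $Q$, all output coordinates are integer multiples of $\delta=1/(nQ^{T+1})$. Then $\log(1/\delta)=O(T+\log n)$, and (4) with $q=1$ again gives $T=\Omega(n^2/\log n)$. □

Inequality (3) holds for any architecture. It is the source paper's output-precision floor, $\log(M+1)+\log(1/\delta)=\Omega(n^2)$.

## 4 TWO FIXED CELLS FOR ALL ROUNDS

### 4.1 The CPWA cell

In a *counter program*, each node has the same finite list of integer registers. Two start at $n$ and $k$, and the others start at zero. A *term* is built from registers and the constant $1$ by integer linear combinations, ReLU, neighbor sums, and global sums. By (2), terms can compare integers and count the neighbors, or the nodes, that satisfy a condition. A program is a finite composition of two kinds of instruction:

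- $x\mathrel{+}=\tau$, executed at all nodes at once, where the term $\tau$ evaluates to $-1$, $0$, or $1$ at each node;
- **while** $\beta$, where the term $\beta$ evaluates to the same bit at all nodes.

The *trace* of a run is its sequence of executed instructions, including loop tests.

**Lemma 1 (Trace compilation).** *Every counter program is simulated by a fixed rational CPWA cell with global sum, using $O(1)$ recurrences per executed instruction. On halting, all nodes hold the same integer $z$. Two runs give the same $z$ exactly when their traces agree.*

*Proof.* Allocate a coordinate to each register and each subterm in the program. In every recurrence, recompute each compound subterm from the coordinates of its immediate subterms. For some constant $D$, all these values are correct once the registers have been unchanged for $D$ recurrences. We therefore precede every instruction by $D$ idle instructions.

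Append a halt instruction, number the instructions $1,\dots,L$, and store the current one as a one-hot vector $(e_1,\dots,e_L)$. The CPWA function

$$g(e,\tau)=\max(-e,\min(e,\tau))$$

is zero when $e=0$, and equals $\tau$ when $e=1$ and $|\tau|\le1$. If instruction $\ell$ is $x\mathrel{+}=\tau$, the cell adds $g(e_\ell,\tau)$ to $x$. If it tests $\beta$, the cell passes $g(e_\ell,\beta)$ to its true successor and $e_\ell-g(e_\ell,\beta)$ to its false successor. Increments and idle instructions pass $e_\ell$ to their only successor. The new $e_\ell$ is the total passed to $\ell$, and the coordinate of the halt instruction is the halting flag.

Finally, start from $z=0$ and apply

$$z\leftarrow(L+1)z+\sum_\ell \ell\,e_\ell$$

in every recurrence. The base-$(L+1)$ digits of $z$ are nonzero and list the trace with its fixed idle padding. □

We use the following shorthand. A vertex set is a $0/1$ register, so one increment updates it. For a nonnegative register $x$ and a nonnegative term $\tau$ not involving $x$, the assignment $x\leftarrow\tau$ abbreviates

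> **while** some node has $x>0$: $\ x\mathrel{+}=-[x>0]$;
>
> **while** some node has $x<\tau$: $\ x\mathrel{+}=[x<\tau]$.

These two loops run $\max_v x_v$ and $\max_v\tau_v$ times. Bounded loops use an extra register that has the same value at all nodes.

**Theorem 3 (One CPWA cell for every depth).** *One rational CPWA cell with global sum, given $n$ and $k\ge1$, computes $\mathrm{CR}_k$ in $O(kn^2)$ recurrences. Another computes $\mathrm{CR}_1$ in $O(n)$ recurrences. Both have integer outputs, and hence margin one.*

*Proof.* Each node keeps a label $x_v\in\{0,\dots,n-1\}$, initially zero. Put $d_i(v)=\sum_{w\in N(v)}[x_w=i]$, which is a term when $i$ is a loop register. Apply Lemma 1 to the following program, and output the average of $z$.

```
repeat k times:
    R ← V;  y ← 0
    while R ≠ ∅:
        S ← R
        for i = 0, …, n−1:
            s ← 0
            while no v ∈ S has d_i(v) = s:  s += 1      (A)
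            S ← {v ∈ S : d_i(v) = s}
        s ← |S|                                         (B)
        R ← R \ S;  y += [v ∈ R]
    x ← y
```

Each of the $k$ passes is a selection sort of the vectors $d(v)=(d_0(v),\dots,d_{n-1}(v))$. The loop over $i$ leaves in $S$ the nodes of $R$ with the lexicographically least vector, and those nodes are then removed. Define the *table* of a pass to have one row for each distinct vector, in sorted order, consisting of the vector and its multiplicity. The new label of $v$ is its row number, counted from zero.

The trace determines the tables, since loop (A) counts out the coordinates of each vector and (B) counts out its multiplicity. Conversely, the length of every loop, including those inside assignments, is determined by $n$, $k$, the table entries, and the numbers of rows. So two runs with the same $n$ and $k$ have equal traces exactly when they have equal tables.

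Now compare the runs on two $n$-vertex graphs $G$ and $H$. Suppose that, after $t$ passes,

$$x_u=x_v\iff c_t(u)=c_t(v)\qquad\text{for all }u,v\in V(G)\sqcup V(H).\tag{5}$$

This holds for $t=0$. By (1), $d(u)=d(v)$ exactly when $c_{t+1}(u)=c_{t+1}(v)$. The next two tables therefore agree exactly when $\mathrm{CR}_{t+1}(G)=\mathrm{CR}_{t+1}(H)$. When they agree, the row numbers satisfy (5) for $t+1$. By induction, all $k$ tables agree exactly when $\mathrm{CR}_k(G)=\mathrm{CR}_k(H)$.

The entries of a row sum to $\deg(v)+|S|<2n$ for any $v\in S$. Counting them out and resetting the counters takes $O(n)$ instructions. A pass has at most $n$ rows, and its assignments to $x$ and $y$ cost $O(n)$. The total is $O(kn^2)$.

For $\mathrm{CR}_1$, use the program "for $i=0,\dots,n-1$: $s\leftarrow|\{v:\deg v=i\}|$". Its trace is equivalent to the degree histogram and has length $O(n)$, because the counts sum to $n$. □

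### 4.2 The multiplicative cell

**Lemma 2 (Shifted powers).** *Let $K$ and $h\ge2n$ be positive integers. The map*

$$X\longmapsto\sum_{r\in X}(K+r)^h$$

*is injective on multisets of at most $n$ nonnegative integers $r$ that satisfy $n(1+r)^h<K$.*

*Proof.* The polynomial $P_X(u)=\sum_{r\in X}(u+r)^h$ has nonnegative integer coefficients with sum $P_X(1)<K$. These coefficients are therefore the base-$K$ digits of $P_X(K)$. The coefficient of $u^{h-j}$ is $\binom hj\sum_{r\in X}r^j$. Hence $P_X(K)=P_Y(K)$ implies $\sum_{r\in X}f(r)=\sum_{r\in Y}f(r)$ for every polynomial $f$ of degree at most $h$. At most $2n$ values occur in $X$ and $Y$, so interpolation gives such an $f$ that is one at any chosen value and zero at the others. Thus every value has the same multiplicity in $X$ and $Y$. □

**Theorem 4 (One six-dimensional cell for every depth).** *There is a six-dimensional multiplicative cell with integer weights and no global sum that has the following properties for all inputs $n,k\ge1$.*

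1. *The state is constant from recurrence $(k+1)\lceil\log(2n)\rceil+k$ onward, and a graph sum then outputs an integer pair $(n,Y_k(G))$.*
2. *For graphs of order $n$, $Y_k(G)=Y_k(H)$ exactly when $\mathrm{CR}_k(G)=\mathrm{CR}_k(H)$. In particular, the margin is one.*
3. *Every state coordinate and internal gate value has $n^{O(k+1)}$ bits.*

*Proof.* Two coordinates hold the constants $1$ and $n$. The other four start at $(x,K,\ell,j)=(3n,3n,1,k)$ and evolve by

$$(x_v,K,\ell,j)\leftarrow\begin{cases}(x_v^2,\ K^4,\ 2\ell,\ j)&\text{if }\ell<2n,\\[2pt] \big(K^2+\sum_{w\in N(v)}x_w,\ K^2,\ 1,\ j-1\big)&\text{if }\ell\ge2n\text{ and }j>0,\\[2pt] (x_v,\ K,\ \ell,\ j)&\text{otherwise.}\end{cases}$$

This is a fixed branch-free circuit. With $e=[\ell<2n]$ and $f=\mathrm{ReLU}([j>0]-e)$, it reads

$$\begin{aligned}x_v'&=x_v+e(x_v^2-x_v)+f\Big(K^2+\sum_{w\in N(v)}x_w-x_v\Big),&\ell'&=\ell+e\ell+f(1-\ell),\\ K'&=K+e(K^4-K)+f(K^2-K),&j'&=j-f.\end{aligned}$$

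Let $a=\lceil\log(2n)\rceil$ and $h=2^a$, so $2n\le h<4n$. Define

$$K_0=3n,\qquad K_{t+1}=K_t^{2h^2},\qquad r_0(v)=0,\qquad r_{t+1}(v)=\sum_{w\in N(v)}\big(K_t+r_t(w)\big)^h.$$

Starting from $\ell=1$, the first case applies $a$ times, taking $x$ to $x^h$ and $K$ to $K^{h^2}$. The second case then applies once if $j>0$. By induction, for $0\le t\le k$ the state after $t(a+1)$ recurrences is

$$\big(K_t+r_t(v),\ K_t,\ 1,\ k-t\big).$$

After $k(a+1)+a$ recurrences the third case applies forever. Summing the constant coordinate and $x$ over the graph gives $n$ and

$$Y_k(G)=\sum_{v\in V(G)}\big(K_k+r_k(v)\big)^h.$$

We claim that $n(1+r_t(v))^h<K_t$ for all $t$ and $v$. For $t=0$ this says $n<3n$. If it holds at $t$, then every $r_t(w)<K_t$, so $1+r_{t+1}(v)\le n(2K_t)^h$. Since $h+1\le h^2$ and $2n<K_t$,

$$n(1+r_{t+1}(v))^h\le n^{h+1}(2K_t)^{h^2}\le(2nK_t)^{h^2}<K_t^{2h^2}=K_{t+1}.$$

Lemma 2 thus applies at every stage, with a base $K_t$ that depends only on $n$ and $t$. So $r_{t+1}(v)$ injectively encodes the multiset of $r_t$-values on $N(v)$. By (1) and induction, $r_t(u)=r_t(v)$ exactly when $c_t(u)=c_t(v)$, across all $n$-vertex graphs. Applying Lemma 2 once more, to the sum defining $Y_k$, proves property 2.

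All state coordinates are integers between $0$ and $K_{k+1}$, and

$$\log K_{k+1}\le(32n^2)^{k+1}\log(3n).$$

Every aggregate and gate value is an integer bounded in absolute value by a fixed polynomial in $nK_{k+1}$. This proves property 3. □

Theorem 4 contains Theorem 6 of the source paper. Because the state stays constant, the output may be read at the later time $2(k+1)\lceil\log(2n)\rceil+4k+4$ specified there.

**Corollary 1 (The recurrence hierarchy).** *For every fixed $k\ge2$,*

$$\mathrm{RecComp}_\times(\mathrm{CR}_k)=\Theta(\log n),\qquad \Omega(n^2/\log n)\le\mathrm{RecComp}(\mathrm{CR}_k)\le O(kn^2).$$

*In each gate basis, one cell attains the upper bound for all $n$ and $k$, with margin one.*

*Proof.* Theorem 2 gives the lower bounds. Theorems 3 and 4 give the upper bounds. □

The next corollary is not needed for the hierarchy. Two graphs have the same *stable* color if their $\mathrm{CR}_t$ agree for all $t$.

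**Corollary 2 (One round and stable refinement).**

$$\Omega(n/\log n)\le\mathrm{RecComp}(\mathrm{CR}_1)\le O(n),\qquad \Omega(n)\le\mathrm{RecComp}_\times(\text{stable CR})\le O(n\log n).$$

*Proof.* For one round, we follow the source paper's threshold-graph count. Adding an isolated vertex and adding a universal vertex both act injectively on degree multisets, and no graph with $n\ge2$ has both kinds of vertex. Hence $C_1(n)\ge2^{n-1}$. Using this count in the proof of Theorem 2 gives the lower bound, and Theorem 3 gives the upper bound.

For stable refinement, suppose $\mathrm{CR}_n(G)=\mathrm{CR}_n(H)$. Then $G\sqcup H$ has at most $n$ colors in round $n$, so one of the first $n$ rounds left its partition unchanged. The partition never changes after such a round, and all later histograms agree. Theorem 4 with $k=n$ therefore gives the upper bound.

For the lower bound, let $n\ge6$ and $t=\lfloor(n-4)/2\rfloor$. Let $G$ be the $n$-vertex path, and let $H$ be the disjoint union of a triangle and an $(n-3)$-vertex path. Write $\rho(v)$ for the distance to the nearest vertex of degree one. The color $c_n(v)$ reveals whether $\rho(v)$ is finite, so $G$ and $H$ have different stable colors.

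Both paths have at least $2t+1$ vertices, so a vertex with $0<\rho<t$ has neighbors with values $\rho-1$ and $\rho+1$. By induction, $c_s(v)$ depends only on $\min(\rho(v),s)$ for $s\le t$. Each graph has exactly two vertices for each value $\rho<t$, so $\mathrm{CR}_t(G)=\mathrm{CR}_t(H)$.

Finally, in any model, the state after $s\le t$ recurrences is the same function of $c_s(v)$ in both graphs. This follows by induction, since equal color histograms give equal global sums. A model with $T(n)\le t$ thus gives $G$ and $H$ the same output. □

## 5 IMPLICATIONS AND LIMITATIONS

The shorter constructions give slightly stronger statements. The source paper's CPWA cell may depend on $k$ and takes $O(k^2n^2)$ recurrences, whereas Theorem 3 uses one cell and $O(kn^2)$. Theorem 4 needs fewer than half the original number of recurrences.

One constant is weaker. Theorem 1 yields $2^{n^2/18-O(n)}$ classes, while the original proof, using Canfield & McKay (2005), yields $2^{n^2/4-O(n\log n)}$. No theorem statement in the source paper depends on this constant. Like the original cells, ours use exact unbounded integers, and we make no claim about training or fixed-precision execution.

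**Open gaps.** We do not close the logarithmic gaps in the CPWA bounds or in the bounds for stable refinement.

## 6 CONCLUSION

The recurrence hierarchy follows from a packing bound and three elementary constructions. Distinct degrees let the second-round color hold an arbitrary graph on $\Omega(n)$ vertices. The trace of a selection sort records each refinement round in $O(n^2)$ ReLU recurrences. Repeated squaring of a shifted code performs a round in $O(\log n)$ recurrences.

## AI USE STATEMENT

This paper was written by an AI system. All proofs appear in the text, and none relies on or was checked by running code.
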